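# Steepest Descent Approximation to Discontinuous Accretive Operator Equations in Nonsmooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniformly smooth space, steepest descent with small enough steps converges to the zero of any everywhere defined, bounded, strongly accretive operator, continuous or not. We prove that this remains true in the complex spaces $c_0$, $\ell^\infty$, $\mathcal L(H)$ and $C(K)$, $K$ compact metric. It is false in real $C(K)$ when $K$ has more than one point, and in every nontrivial $\ell^1$-sum. For finite-dimensional spaces we obtain a necessary and sufficient condition on the norm. In the plane this condition is smoothness, but in each higher dimension it holds for an open dense set of norms.

## 1. INTRODUCTION

This paper asks what geometry a Banach space must have if the steepest descent process

$$x_{n+1}=x_n-t_nAx_n,\qquad t_n>0,\quad \sum_{n=0}^\infty t_n=\infty,\quad t_n\to0, \tag{$*$}$$

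is to solve accretive equations $Ax=0$ in which $A$ need not be continuous.

Let $X$ be a real Banach space; complex spaces are regarded as real ones. For $x\ne0$ put

$$\Sigma(x)=\{f\in X^*:\|f\|=1,\ f(x)=\|x\|\},$$

$$[x,v]=\max_{f\in\Sigma(x)}f(v)=\lim_{t\downarrow0}\frac{\|x+tv\|-\|x\|}{t}.$$

Thus $\|x\|\Sigma(x)$ is the normalized duality mapping, and $[\cdot,\cdot]$ is upper semicontinuous. An operator $A:X\to X$ is *strongly accretive* if

$$[x-y,Ax-Ay]\ge\phi(\|x-y\|)\qquad(x\ne y) \tag{1.1}$$

for a strictly increasing $\phi$ with $\phi(0)=0$. It is *uniformly accretive* if (1.1) holds with $\phi(s)=\alpha s$, $\alpha>0$, and *accretive* if it holds with $\phi=0$. It is *bounded* if it maps bounded sets to bounded sets.

We say that $X$ has *property* (D) if, for every bounded, strongly accretive $A:X\to X$ with a zero $x^*$ and every $x_0$, there is $T(x_0)>0$ such that $(*)$ converges strongly to $x^*$ whenever $t_n\le T(x_0)$ for all $n$.

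The published convergence theorems for $(*)$ fall into two main groups.

(i) The space is uniformly smooth, and $A$ may be discontinuous. Following Bruck [4] and Reich [11], Xu and Roach [13] showed that such spaces have property (D). See also [5, 10].

(ii) The space is arbitrary, and $A$ is uniformly continuous. See the monograph [6]. Kohlenbach and Powell [9] give rates of convergence under hypotheses of either kind.

We know of no convergence theorem for $(*)$ that dispenses with both smoothness and continuity. This suggests two questions. Can a nonsmooth space have property (D)? If so, which spaces have it?

The first question has an affirmative answer, even among nonreflexive spaces, and the answer can depend on the scalar field: complex $C[0,1]$ has property (D), while real $C[0,1]$ does not (Theorems 1 and 2). We settle the second question for finite-dimensional spaces (Theorem 3), and express the answer by norm-one projections in dimensions two and three (Theorem 4). It also decides when every bounded accretive operator $X\to X$ has a unique maximal accretive extension. Nonuniqueness phenomena for accretive sets in the plane with the maximum norm go back to Crandall and Liggett [7].

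## 2. MAIN RESULTS

Call $A$ *totally accretive* if $f(Ax-Ay)\ge0$ for all $x\neq y$ and all $f\in\Sigma(x-y)$. This property is preserved by sums, averages, pointwise limits, translations and positive dilations of the variable, and the passage to $x\mapsto-A(-x)$.

The map $\nu(x)=x/\|x\|$, $\nu(0)=0$, is totally accretive. Indeed, if $\|x\|\ge\|y\|$ and $f\in\Sigma(x-y)$, then

$$\|x\|\,f(\nu(x)-\nu(y))=\|x-y\|-(\|x\|-\|y\|)f(\nu(y))\ge0 .$$

**DEFINITION 1.** The space $X$ satisfies *condition* (S) if there is a set $F$ of norm-one functionals, with $\|x\|=\sup_{f\in F}f(x)$ for all $x$, that has the following property. For each $\varepsilon>0$ there is $\delta>0$ such that, whenever $\|x\|=1$, $f\in F$ and $f(x)>1-\delta$, one can write

$$x=a+b,\qquad 0<\|a\|,\|b\|\le1,\qquad \|g-f\|\le\varepsilon\quad\text{for all } g\in\Sigma(a)\cup\Sigma(b).$$

A uniformly smooth space satisfies (S) with $a=b=x/2$, because its dual is uniformly convex.

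Both of our convergence proofs end with the following argument.

**LEMMA 1.** *Let $A:X\to X$ be bounded. Suppose that for all $0<r<R$ there are $\tau,c>0$ with this property: if a sequence $(*)$ has $r\le\|x_m\|\le R$ and $t_i\le\tau$ for $i\ge m$, then for some $n>m$*

$$\|x_n\|\le\|x_m\|-c\sum_{i=m}^{n-1}t_i,\qquad \|x_i\|\le\|x_m\|+r\quad(m\le i\le n). \tag{2.1}$$

*Then for each $x_0$ there is $T(x_0)>0$ such that $(*)$ converges to $0$ whenever $t_n\le T(x_0)$ for all $n$.*

*Proof.* Fix $R>\|x_0\|$, and let $M$ bound $\|A\|$ on the ball of radius $R$. For $r\le R/2$ take $\tau(r)$ as in the hypothesis, decreased so that $M\tau(r)\le r$.

Suppose $\|x_m\|\le R$ and $t_i\le\tau(r)$ for $i\ge m$. Mark the index $m$. From a marked index, mark the next index if the iterate has norm less than $r$, and otherwise mark the index given by (2.1). All marked iterates have norm at most $R$. Since $\sum t_i=\infty$, one of them has norm less than $r$. From then on the marked iterates have norm at most $2r$, and all iterates have norm at most $3r$.

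With $r=R/2$ and $T(x_0)=\tau(R/2)$, this shows that $\|x_m\|\le R$ for infinitely many $m$. As $t_n\to0$, the argument then applies to every smaller $r$. ∎

**THEOREM 1.** *Every Banach space satisfying condition* (S) *has property* (D).

*Proof.* Let $A$ be bounded and strongly accretive. After a translation, its zero is $0$. Given $0<r<R$, let $M>0$ bound $\|A\|$ on the ball of radius $R$. Put $c=\phi(r/2)/2$ and $\varepsilon=c/(3M)$, take $\delta$ from (S), and let $\tau=\delta r/(3M)$.

Let $r\le\|x\|\le R$, $0<t\le\tau$ and $z=x-tAx$. Consider any $f\in F$ with $f(z)>\|z\|-tM$. Then

$$f(x)>\|x\|-3tM\ge(1-\delta)\|x\|.$$

Hence $x=a+b$, where $0<\|a\|,\|b\|\le R$ and $\Sigma(a)\cup\Sigma(b)$ lies within $\varepsilon$ of $f$. One of $a,b$ has norm at least $r/2$. Applying (1.1) to the pairs $(x,a)$ and $(a,0)$ gives

$$f(Ax)=f(Ax-Aa)+f(Aa)\ge\phi(\|b\|)+\phi(\|a\|)-3M\varepsilon\ge c .$$

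So $f(z)\le\|x\|-ct$. The supremum over these $f$ is $\|z\|$, and therefore (2.1) holds with $n=m+1$. ∎

**THEOREM 2.** (a) *Let $K$ be a locally compact Hausdorff space whose $G_\delta$ points are dense, and let $Z$ be a uniformly smooth space of real dimension at least two. Then $C_0(K,Z)$ has property* (D).

(b) *Let $H$ be a complex Hilbert space. Every closed subspace of $\mathcal L(H)$ containing the finite rank operators has property* (D).

(c) *Property* (D) *fails in the real space $C(K)$ for every compact Hausdorff $K$ with at least two points. It also fails in every sum $Y\oplus_1W$ of nonzero spaces.*

*Proof.* In (a) and (b) we verify condition (S).

(a) Let $F$ consist of the functionals $x\mapsto g(x(s))$, where $s$ is a $G_\delta$ point and $g\in Z^*$ has norm one. Let $\|x\|=1$, $\theta=x(s)$ and $g(\theta)>1-\delta$, with $\delta\le1/3$.

Since $\dim Z\ge2$, the kernel of $g$ is nonzero. By the intermediate value theorem there is $h\in\ker g$ such that $a_0=\theta/2+h$ and $b_0=\theta/2-h$ satisfy

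$$\|a_0\|+\|b_0\|=1+\delta .$$

We have $g(a_0)=g(b_0)>(1-\delta)/2$, so both norms are at most $(1+3\delta)/2\le1$. Hence $g$ exceeds $1-4\delta$ at $\nu(a_0)$ and at $\nu(b_0)$. By uniform convexity of $Z^*$, the support functionals of $a_0$ and $b_0$ lie within $\varepsilon$ of $g$, provided $\delta$ is small in terms of $\varepsilon$.

Choose $\psi_0\in C_0(K)$ with $0\le\psi_0\le1$ and $\psi_0=1$ exactly at $s$. Define

$$\psi=\frac{\psi_0}{1+\|x(\cdot)-\theta\|/\delta},\qquad \mu=\frac{\|a_0\|}{1+\delta},$$

$$a=\mu x+\psi\,(a_0-\mu\theta),\qquad b=(1-\mu)x+\psi\,(b_0-(1-\mu)\theta).$$

Then $a+b=x$, $a(s)=a_0$ and $b(s)=b_0$. From $a=(1-\psi)\mu x+\psi a_0+\psi\mu(x-\theta)$ we obtain

$$\|a(\cdot)\|\le\mu(1+\delta\psi_0).$$

Thus $a$ attains its norm only at $s$. The same is true of $b$.

Let $g_0$ be the support functional of $a_0$, and let $v\in C_0(K,Z)$. Suppose $a+tv$ attains its norm at $s_t$, and let $g_t$ support $(a+tv)(s_t)$. As $t\downarrow0$ we have $s_t\to s$ and $g_t\to g_0$, while

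$$\|a+tv\|-\|a\|\le t\,g_t(v(s_t)).$$

So $[a,v]\le g_0(v(s))$ for every $v$. Hence $\Sigma(a)$ consists of the single functional $v\mapsto g_0(v(s))$. The same argument applies to $b$, and (S) follows.

(b) Let $F$ consist of the functionals $f(x)=\operatorname{Re}\langle x\xi,\eta\rangle$ with $\xi,\eta$ unit vectors. Let $\|x\|=1$ and $f(x)>1-\delta$, and put $p=\langle\cdot,\xi\rangle\eta$. Fix $0<\kappa<1/2$ and take

$$a=\tfrac12x+i\kappa p,\qquad b=\tfrac12x-i\kappa p .$$

Both $\|x\xi-\eta\|$ and $\|x^*\eta-\xi\|$ are at most $\sqrt{2\delta}$. Hence $a$ lies within $\sqrt{2\delta}$ of

$$a'=\beta p+\tfrac12Q_\eta xQ_\xi,\qquad \beta=\tfrac12+i\kappa,$$

where $Q_\xi,Q_\eta$ are the orthogonal projections onto $\xi^\perp,\eta^\perp$. We have $a'\xi=\beta\eta$, and for unit vectors $\zeta$,

$$\|a'\zeta\|^2\le\tfrac14+\kappa^2|\langle\zeta,\xi\rangle|^2\le|\beta|^2 .$$

Suppose $f'=\operatorname{Re}\langle\,\cdot\,\zeta,\zeta'\rangle\in F$ satisfies $f'(a)>\|a\|-\delta$. Then $f'(a')>|\beta|-\delta-2\sqrt{2\delta}$. After multiplication by a common unimodular scalar, $\zeta$ and $\zeta'$ are therefore as close as we wish to $\xi$ and $\beta\eta/|\beta|$, provided $\delta$ is small in terms of $\kappa$. Since $\bigl|\beta/|\beta|-1\bigr|\le2\kappa$, we may arrange that $\|f'-f\|\le3\kappa$.

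For small $t$, the norm $\|a+tv\|$ is the supremum of $f'(a+tv)$ over these $f'$. Thus $[a,v]\le f(v)+3\kappa\|v\|$ for every $v$, and $\Sigma(a)$ lies within $3\kappa$ of $f$. The same holds for $b$.

(c) On $C(K)$ let $p$ be the constant function $1$. Define $Bx=-p$ for constant $x$, and otherwise

$$Bx=\frac{2x-\max x-\min x}{\max x-\min x}.$$

Let $x\ne y$. Interchanging them if necessary, we may assume that $\|x-y\|=x(s)-y(s)$ for some $s$. We claim that $Bx(s)\ge By(s)$.

This is clear if $y$ is constant. If only $x$ is constant, then $s$ minimizes $y$, and both sides equal $-1$. In the remaining case

$$x(s)-\min x\ge y(s)-\min y,\qquad \max x-x(s)\le\max y-y(s),$$

and the claim follows. So $B$ is accretive.

On $Y\oplus_1W$ fix a unit vector $p\in Y$. Define $B(y+w)=\nu(w)$ for $w\ne0$, and $By=-p$. A support functional of $(y+w)-(y'+w')$ is a pair $(f_1,f_2)$ with $\|f_1\|\le1$, and with $f_2\in\Sigma(w-w')$ if $w\ne w'$. Accretivity of $B$ follows from that of $\nu$ when $w,w'\ne0$, and from $1+f_1(p)\ge0$ when $w\ne0=w'$. It is trivial when $w=w'=0$.

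In both cases $A=I+B$ is bounded and uniformly accretive, and $Ap=0$. Moreover, there is a unit vector $w$ with $B(\lambda w)=(\operatorname{sgn}\lambda)w$ for $\lambda\ne0$. Starting from $x_0=w$, we get $x_n=\lambda_nw$ with

$$\lambda_{n+1}=(1-t_n)\lambda_n-t_n\operatorname{sgn}\lambda_n$$

as long as $\lambda_n\neq0$. Only one value of $t_n$ makes $\lambda_{n+1}=0$. Hence, for any $T<1$, there are admissible steps $t_n\le T$ for which no $\lambda_n$ vanishes. Then $|\lambda_{n+1}|\le\max\{|\lambda_n|-t_n,t_n\}$, so $x_n\to0\ne p$. ∎

For the rest of this section $X$ is finite-dimensional. Call $z\neq0$ *smooth* if $\Sigma(z)$ has a single element $f_z$. We use the following facts [12, Theorems 18.6, 25.5, 25.6].

- Almost every $z$ is smooth. If $z$ is smooth, $z_k\to z$ and $g_k\in\Sigma(z_k)$, then $g_k\to f_z$.
- For every $x\neq0$, the set $\Sigma(x)$ is the closed convex hull of the limits of $f_z$ as $z\to x$ through smooth points.
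- The closure $E$ of $\{f_z: z\text{ smooth}\}$ equals the closure of the set of extreme points of the dual unit ball.

**DEFINITION 2.** A *profile along* a unit vector $e$ is a continuous accretive operator $B:X\to X$ that has bounded range and is constant on each line parallel to $e$. The space $X$ satisfies *condition* (L) if, for each unit vector $e$, there is $f\in E\cap\Sigma(e)$ such that $f\circ B$ is constant for every profile $B$ along $e$.

For an operator $B$ with bounded range we write

$$\check Bx=Bx-B(-x),\qquad \omega_B(f)=\sup f\circ B-\inf f\circ B .$$

Note that $\omega_B$ is a seminorm on $X^*$.

**LEMMA 2.** (a) *Let $A$ be bounded and satisfy* (1.1) *with a nondecreasing $\phi\ge0$. Then $A$ is continuous almost everywhere. If $A$ is continuous at $x$ or at $y$, then*

$$f(Ax-Ay)\ge\phi(s)\qquad\text{for all } f\in\Sigma(x-y)\text{ and }0\le s<\|x-y\|.$$

*In particular, profiles are totally accretive.*

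(b) *If $B$ is accretive with bounded range and $z$ is smooth, then $f_z(\check B(sz))\to\omega_B(f_z)$ as $s\to\infty$.*

*Proof.* (a) Let $z$ be smooth, and let $u_*\le u^*$ be the lower and upper semicontinuous envelopes of $f_z\circ A$. Applying (1.1) to points tending to $x$ and to $x+tz$ gives $u^*(x)\le u_*(x+tz)$ for all $t>0$. Hence the Borel set $\{u_*<u^*\}$ meets each line parallel to $z$ in a countable set, and so it is null. Finitely many functionals $f_z$ span $X^*$, which proves the first assertion.

For the second, suppose $A$ is continuous at $y$. Apply (1.1) to $x$ and $y_k$, where $y_k\to y$ and $x-y_k$ is smooth. Then pass to limits and take convex combinations.

(b) For fixed $y$, accretivity gives $g_s\in\Sigma(sz-y)$ with $g_s(B(sz)-By)\ge0$, and $g_s\to f_z$. Thus $f_z(B(sz))\to\sup f_z\circ B$. Likewise $f_z(B(-sz))\to\inf f_z\circ B$. ∎

**THEOREM 3.** *For a finite-dimensional normed space $X$ the following are equivalent:*

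(a) *$X$ has property* (D);

(b) *the graph of each bounded accretive operator $A:X\to X$ lies in exactly one maximal accretive subset of $X\times X$;*

(c) *$X$ satisfies condition* (L).

*Proof. Necessity of* (L). Suppose (L) fails at $e$. Choose profiles $B_1,\dots,B_m$ along $e$ whose increments $B_ix-B_iy$ span the same space as the increments of all such profiles. Put $\omega=\sum_i\omega_{B_i}$. Then $\omega>0$ on $E\cap\Sigma(e)$, so by compactness

$$\alpha=\min_{f\in E}\{\omega(f)+1-f(e)\}>0 .$$

Let $G$ be a cluster point, for pointwise convergence, of the maps $x\mapsto\sum_i\check B_i(kx)$ as $k\to\infty$. It has bounded range, and it is odd, totally accretive and constant on lines parallel to $e$. By Lemma 2(b), $f_z(Gz)=\omega(f_z)$ for smooth $z$. Put

$$A_0x=\alpha x+Gx+\nu(x+e)+\nu(x-e).$$

Let $z=x+e$ be smooth and $f=f_z$. Since $\nu$ is totally accretive,

$$f(\nu(z-2e))\ge f(\nu(-2e))=-f(e).$$

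Therefore

$$f(A_0x)\ge\alpha\|z\|-\alpha f(e)+\omega(f)+1-f(e)\ge\alpha\|z\|.$$

As $A_0$ is odd, we conclude that, for both signs and almost every $x$,

$$[x\mp e,A_0x]\ge\alpha\|x\mp e\| . \tag{2.2}$$

To remove the exceptional set, take an ultrafilter $\mathcal U$ on $X$ containing all neighbourhoods of $0$ and all complements of null sets. Define

$$Ax=\lim_{y,\,\mathcal U}A_0(x+y).$$

Then $A$ is bounded and $A-\alpha I$ is totally accretive. By upper semicontinuity of the bracket, $A$ satisfies (2.2) for every $x\ne\pm e$.

Let $A_\pm$ agree with $A$ except that $A_\pm(\pm e)=0$. Both operators are bounded and uniformly accretive, with zeros $e$ and $-e$ respectively. Start $(*)$ at $x_0=0$. At each step, at most two values of $t_n$ lead to $e$ or $-e$. So, for any $T>0$, there are admissible steps $t_n\le T$ for which the sequence avoids both points. This sequence is generated by $A_+$ and also by $A_-$, and it cannot converge to both zeros. Hence (a) fails.

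Also, (2.2) shows that either of the pairs $(e,-\alpha e)$ and $(-e,\alpha e)$ may be added to the graph of $A-\alpha I$ without destroying accretivity. No accretive set contains both pairs. By Zorn's lemma, (b) fails.

*Sufficiency of* (L). Let $A$ be bounded and satisfy (1.1), with $\phi$ either zero or strictly increasing. Define

$$\widetilde Ax=\{w:\ f_{y-x}(Ay-w)\ge0\text{ for almost every }y\}.$$

This multivalued map is locally bounded, and it has convex values and a closed graph. It contains $A$ and every accretive extension of $A$.

*Step I.* We prove that

$$[x-x',v-w]\ge\phi(\|x-x'\|/2)\qquad(x\ne x',\ v\in\widetilde Ax,\ w\in\widetilde Ax'). \tag{2.3}$$

We may assume that $x'=0$. Let $e=\nu(x)$, and take $f\in E\cap\Sigma(e)$ from (L). Let $M$ bound $\|v\|$, $\|w\|$ and the values of $\|A\|$ on the ball of radius $\|x\|+1$.

Fix $\varepsilon>0$. Since $f\in E$, there are a point $y_0$ and an open ball $U$ about $0$ such that $\|f_z-f\|<\varepsilon$ for all smooth $z\in y_0+U$.

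Let $\rho>0$ be small, and write $y=\rho(y_0+\xi)$. For almost every $\xi\in U$, the definition of $\widetilde A$ gives

$$f(Ay)\ge f(w)-2M\varepsilon,\qquad f(A(x-y))\le f(v)+2M\varepsilon,$$

and $A$ is continuous at $y$ and at $x-y$. For $0<s<1/2$, Lemma 2(a) then yields

$$\begin{aligned}f(A(sx+y))&\ge f(w)-2M\varepsilon,\\ f(A(sx-y))&\le f(v)+2M\varepsilon-\phi(\|x\|/2).\end{aligned} \tag{2.4}$$

Let $\chi$ be an even $C^\infty$ probability density supported in $U$, and put

$$B_\rho z=2\int_0^{1/2}\!\!\int_X A\bigl(sx+\rho(z+\xi)\bigr)\chi(\xi)\,d\xi\,ds .$$

By Lemma 2(a) these maps are totally accretive. On any bounded set, and for small $\rho$, they are bounded by $M$, they are uniformly Lipschitz, and they satisfy

$$\|B_\rho(z+\lambda x)-B_\rho z\|\le4M\rho|\lambda|.$$

Along some sequence $\rho\to0$ they therefore converge to a profile $B$ along $e$. By (2.4) and the choice of $f$,

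$$f(w)-2M\varepsilon\le f(By_0)=f(B(-y_0))\le f(v)+2M\varepsilon-\phi(\|x\|/2).$$

Letting $\varepsilon\to0$ proves (2.3). In particular, $\widetilde A$ is the greatest accretive extension of $A$, and (b) follows.

*Step II.* Now let $A$ be strongly accretive with $A0=0$. We verify the hypothesis of Lemma 1. Given $0<r<R$, let $M>0$ bound $\|A\|$ on the ball of radius $2R$, and put

$$h=r/(4M),\qquad c=\phi(r/4)/2.$$

Suppose $\tau\le h$, and let $n$ be the first index with $t_m+\dots+t_{n-1}\ge h$. Then $\|x_i-x_m\|\le r/2$ for $m\le i\le n$, which gives the second part of (2.1).

Suppose the first part fails for arbitrarily small $\tau$. Interpolate the corresponding sequences linearly, giving the $i$th step duration $t_i$. A subsequence of these polygons converges uniformly on $[0,h]$ to a Lipschitz curve $u$ with

$$\|u\|\ge r/2,\qquad \|u(h)\|\ge\|u(0)\|-ch .$$

For a locally bounded map with closed graph and convex values, uniform limits of Euler polygons with mesh tending to zero solve the associated differential inclusion ([2, Chap. 1, Sect. 4]; the method is that of [8]). Thus $-u'\in\widetilde Au$ almost everywhere.

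Wherever $u$ and $\|u\|$ are both differentiable, $\|u\|'=f(u')$ for every $f\in\Sigma(u)$. Since $0\in\widetilde A0$, inequality (2.3) gives $\|u\|'\le-2c$ almost everywhere. This is a contradiction, so Lemma 1 applies and (a) follows. ∎

*Remark 1.* When (L) fails, the proof produces two uniformly accretive operators that differ at only two points and have different zeros. No method that avoids evaluating at those two points can solve both equations.

We now compare condition (L) with linear conditions. For a unit vector $e$, let $\mathcal P_e$ be the set of norm-one linear projections $P$ with $Pe=e$.

**THEOREM 4.** *Let $2\le d=\dim X<\infty$.*

(a) *If $X$ has property* (D), *then for each unit vector $e$ some $f\in E\cap\Sigma(e)$ satisfies $f\circ P=f$ for all $P\in\mathcal P_e$ of rank $d-1$.*

(b) *Suppose $d\ge3$, and that for each unit vector $e$ some $f\in E\cap\Sigma(e)$ satisfies $f\circ P=f$ for all $P\in\mathcal P_e$ of rank at least two. Then $X$ has property* (D).

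*Proof.* (a) A projection $P\in\mathcal P_e$ of rank $d-1$ has the form $Pz=z-g(z)v$, with $g(e)=0$. Since $\|P\|=1$,

$$g(z)f'(v)\ge0\qquad\text{for all } f'\in\Sigma(z). \tag{2.5}$$

So $z\mapsto\tanh(g(z))\,v$ is a profile along $e$. The functional given by (L) therefore vanishes at $v$.

(b) Fix $e$ and the corresponding $f$, and let $B$ be a profile along $e$. By Theorem 3 it suffices to show that $\omega_B(f)=0$. After mollification we may assume that $B$ is $C^\infty$.

*Step I.* Let $Q$ be a compact set disjoint from $\mathbb Re$, and let $\varepsilon>0$. We claim that there is a constant $C$ such that

$$\|f\circ\Lambda\|\le\varepsilon\|\Lambda\|+C\|\Lambda x\| \tag{2.6}$$

for all $x\in Q$ and all linear accretive $\Lambda$ with $\Lambda e=0$.

If not, compactness gives such a $\Lambda$ and a point $x\in Q$ with $\Lambda x=0$ and $f\circ\Lambda\ne0$. Accretivity means that $\|z+\lambda\Lambda z\|\ge\|z\|$ for all $z$ and $\lambda>0$. Apply this to $y+z/\lambda$, where $y\in\ker\Lambda$, and let $\lambda\to\infty$. The result is

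$$\|y+\Lambda z\|\ge\|y\|.$$

Hence $X$ is the direct sum of the kernel and the range of $\Lambda$, and the projection onto the kernel along the range has norm one. This projection fixes $e$ and $x$, so $f$ vanishes on the range of $\Lambda$, a contradiction.

*Step II.* For $k\ge2$ put

$$G_kx=\frac1{\log k}\int_k^{k^2}\check B(sx)\,\frac{ds}s,\qquad M=2\sup\|B\|.$$

Each $G_k$ is an odd $C^\infty$ profile along $e$, bounded by $M$. Its derivative $\Lambda=G_k'(x)$ is accretive and satisfies

$$\Lambda e=0,\qquad \|\Lambda x\|=\frac{\|\check B(k^2x)-\check B(kx)\|}{\log k}\le\frac{2M}{\log k}. \tag{2.7}$$

We next bound $G_k'$ in $L^1$ by the change of variables used for monotone maps in [1]. Since $\|(I+\Lambda)z\|\ge\|z\|$, the singular values of $I+\Lambda$, in a fixed Euclidean structure, are bounded below. Hence

$$\|\Lambda\|\le C_X|\det(I+\Lambda)|.$$

The map $I+G_k$ is injective and sends $Q$ into a bounded set independent of $k$. It follows that $\int_Q\|G_k'\|$ is bounded independently of $k$. Together with (2.6) and (2.7), this gives

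$$\int_Q\|f\circ G_k'\|\to0\qquad(k\to\infty).$$

Let $u$ be a weak\* limit in $L^\infty(X)$ of a subsequence of $f\circ G_k$. Its distributional gradient vanishes on $X\setminus\mathbb Re$, which is connected because $d\ge3$. Being odd, $u$ is zero.

Finally, let $\varepsilon>0$. Since $f\in E$, there is an open ball in which every smooth $z$ has $\|f_z-f\|<\varepsilon$. For such $z$, Lemma 2(b) gives

$$\liminf_k f(G_kz)\ge\omega_B(f_z)-M\varepsilon\ge\omega_B(f)-2M\varepsilon .$$

Integrating over the ball and using Fatou's lemma, we obtain $\omega_B(f)\le2M\varepsilon$. Hence $\omega_B(f)=0$. ∎

## 3. CONSEQUENCES AND CONCLUDING REMARKS

(i) Take $Z=\mathbb C$ in Theorem 2(a). This gives property (D) for complex $C(K)$ with $K$ compact metric, for complex $c_0$, and for complex $\ell^\infty=C(\beta\mathbb N)$. The conclusion of Xu and Roach for strongly accretive operators therefore requires neither smoothness nor reflexivity.

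By Theorem 2(c), the property fails in real $C[0,1]$ and real $\ell^\infty$, and in $\ell^1$ and $L^1[0,1]$ over either field. Complex $2\times2$ matrices with the operator norm have it. Real ones do not, since they form the space $\ell_2^2\oplus_1\ell_2^2$.

(ii) *A normed plane has property* (D) *if and only if it is smooth.* Smooth planes are uniformly smooth, so Theorem 1 applies to them. If $\Sigma(e)$ contains distinct functionals $g_1,g_2$, then the projections $z\mapsto g_i(z)e$ belong to $\mathcal P_e$ and their kernels span the plane. Theorem 4(a) then excludes (D).

(iii) In dimension three the two conditions of Theorem 4 coincide. Thus *a three-dimensional space has property* (D) *if and only if each unit vector $e$ has a support functional in $E$ that is invariant under all norm-one projections onto planes containing $e$.* The requirement is automatic at a smooth point $e$, because $f_e\circ P\in\Sigma(e)$.

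For example, consider the cylinder norm $\max\{|s|,|y|\}$ on $\mathbb R\times\ell_2^2$. Let $e=(s_0,y_0)$ with $|s_0|=|y_0|=1$, and let $f=(0,y_0)\in E\cap\Sigma(e)$. For a projection as in (2.5), with $v=(v_0,v_1)$, we have

$$g(s,y)\langle v_1,y\rangle\ge0\qquad\text{whenever }|s|<|y|.$$

If $v_1\ne0$, this forces $\ker g=\{(s,y):y\perp v_1\}$. Since $g(e)=0$, we get $f(v)=0$ in every case. So the cylinder has property (D). By Theorem 2(c), the cube does not, and neither does the double cone, which is the dual of the cylinder.

(iv) Bosznay and Garay [3] proved that, for $d\ge3$, an open dense set of norms on $\mathbb R^d$ admits no norm-one projection of rank strictly between $1$ and $d$. For these norms, any extreme point of $\Sigma(e)$ meets the requirement of Theorem 4(b). Hence *for $d\ge3$, property* (D) *holds on an open dense set of norms on $\mathbb R^d$.* In particular, every norm on $\mathbb R^d$ is a limit of polyhedral norms with property (D), whereas no polyhedral norm on the plane has it.

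*Remark 2.* The convergence proofs use (1.1) for pairs of points away from both the orbit and the zero. They therefore say nothing about operators that are only quasi-accretive, or that are defined only on a convex subset. For $d\ge4$, Theorem 3 is exact, but Theorem 4 only places condition (L) between two linear conditions. We have not obtained a characterization of property (D) among all infinite-dimensional spaces.
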